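# On the Orbits of Stochastic Gradient Descent and the Limits of Distance-Based Diagnostics

Claude

*Autonomous unpublished manuscript*

## Abstract

When constant step-size Stochastic Gradient Descent (SGD) is run on a quadratic function, its mean squared distance to the starting point increases to a limit, and the error has converged once this limit is reached. Pesme et al. (2020) built a convergence diagnostic on this picture and suggested that it extends to convex functions. We show that it does not: additive noise can make SGD orbit the minimizer of a smooth strongly convex function. The smallest condition number $\kappa$ that allows $Q$ laps around a circle with precision $\varepsilon$ is $\Theta(Q^2/\varepsilon^4)$, and the distance statistic rises and collapses $\Theta(\sqrt\kappa)$ times in the worst case. We also characterize the smooth deterministic curves that SGD can follow. This yields a problem with Gaussian noise whose distance statistic imitates that of $\theta^2/2$ at every iteration, while its error stays near its initial value for an arbitrarily long time.

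## 1. Introduction

A common way of tuning SGD is to keep the step size constant until the iterates stop improving, and then to reduce it. The difficulty is that the error $|\theta_n-\theta^*|$ is not observed. Convergence diagnostics replace it with a quantity that is.

The classical choice is the inner product of successive gradients (Pflug, 1983; Chee & Toulis, 2018). Pesme et al. (2020) proved that it is too noisy, and proposed to monitor the distance $|\theta_n-\theta_0|$ instead. They expect the distance and the error to level off together. They justify this for quadratics by an exact formula (their Proposition 14), and infer from experiments that the diagnostic should remain valid for other convex functions. Li & Xie (2025), who propose a diagnostic based on two coupled runs, note that a justification in the convex case is missing.

There are good reasons to expect one. Two runs of convex SGD that share their samples never move apart (Dieuleveut et al., 2020). Noiseless gradient descent with step size at most $1/L$ is *self-contracted*: it gets closer to each of its future iterates at every step, so it cannot leave a point and come back (Gupta et al., 2021).

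Rotation has been reported in other settings. Chaudhari & Soatto (2018) argue that SGD has limit cycles on deep networks. Damian et al. (2021, Appendix F.2) give a non-convex example, checked numerically, in which auxiliary coordinates drive SGD around a circle. Momentum can cycle on strongly convex functions (Goujaud et al., 2023). Finally, anisotropic noise creates a circulating probability current in a quadratic potential (Filliger & Reimann, 2007; Dotsenko et al., 2013), but there the mean squared distance is still monotone.

In this paper we show that plain SGD can rotate almost deterministically on a strongly convex function, and we determine how much. Our contributions are these:

- We construct problems on which SGD runs $Q$ laps with precision $\varepsilon$ and $\kappa=O(Q^2/\varepsilon^4)$, and we prove a matching lower bound on $\kappa$.
- We prove that the worst-case number of large oscillations of the distance statistic is $\Theta(\sqrt\kappa)$.
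- We show that a smooth curve is a limit of convex SGD runs if and only if it is nonexpansive.
- We deduce that even the entire distance curve does not determine when the error converges.

Section 2 sets up the framework and recalls the quadratic case. Section 3 treats circular orbits, and Section 4 the distance statistic. Complete proofs are in the appendix.

## 2. Preliminaries

From a deterministic $\theta_0\in\mathbb R^d$, SGD with step size $\gamma$ is the recursion
$$\theta_{n+1}=\theta_n-\gamma f'_{n+1}(\theta_n).$$
We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. A *problem* is an instance satisfying the next two assumptions.

**Assumption 1 (Sampling).** The functions $f_i$ are i.i.d. For every $\theta$, $f_i'(\theta)$ is square integrable with mean $f'(\theta)$.

**Assumption 2 (Regularity).** Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex with minimizer $\theta^*$, and $\gamma\le 1/L$.

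The noise is *additive* if $f_i-f$ is linear. We set $\ell=\gamma L$, $m=\gamma\mu$ and $\kappa=L/\mu$. The letters $c,C,C_0,\dots$ denote positive universal constants. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle x,x'\rangle=\operatorname{Re}(x\bar x')$.

The following coupling estimates are standard.

**Lemma 3.** *Let $U_n$ be the difference of two runs that use the same $(f_i)_{i\ge1}$, started from square-integrable points independent of these functions. Let $d_n=\langle U_n-U_{n+1},U_n\rangle$. Then*
$$|U_{n+1}-U_n|^2\le\ell d_n,\qquad m\|U_n\|^2\le\mathbb Ed_n\le\|U_n\|^2-\|U_{n+1}\|^2.$$

*Proof.* The first inequality is co-coercivity of $\gamma f'_{n+1}$. The second is strong convexity, after conditioning on the past. The third follows from $|U_{n+1}|^2=|U_n|^2-2d_n+|U_{n+1}-U_n|^2$ and $\ell\le1$. ∎

Hence the law of $\theta_n$ converges in 2-Wasserstein distance to a unique stationary distribution $\pi$. The statistic and the error,
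$$D_n=\|\theta_n-\theta_0\|^2,\qquad \delta_n=\|\theta_n-\theta^*\|^2,$$
therefore have limits $D_\infty$ and $\delta_\infty$. We exclude the trivial case $D_\infty=0$.

**The quadratic case.** Let $f$ be quadratic and the noise additive. In an eigenbasis of $f''$, let $r_i\in[0,1)$ be the eigenvalues of $I-\gamma f''$, $z_i$ the coordinates of $\theta_0-\theta^*$, and $v_i$ the stationary variances. Solving the linear recursion, as in Pesme et al. (2020, Proposition 14), gives
$$D_n=\sum_i \big[z_i^2(1-r_i^n)^2+v_i(1-r_i^{2n})\big],\qquad \delta_n=\sum_i \big[z_i^2r_i^{2n}+v_i(1-r_i^{2n})\big].$$
It follows that
$$D_n\text{ is nondecreasing}\qquad\text{and}\qquad|\delta_n-\delta_\infty|\le D_\infty-D_n.\tag{1}$$
The first property makes the statistic easy to read. The second says that the error has converged when the statistic has. We show that both fail for convex functions.

## 3. Circular orbits and the condition number

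We say that SGD *runs $Q$ laps with precision $\varepsilon$* if there are a point $o$, orthonormal vectors $e,e'$, a radius $R>0$ and an angle $\omega\in(0,1/2]$ such that
$$\big\|\theta_n-o-R(\cos(\omega n)e+\sin(\omega n)e')\big\|\le\varepsilon R\qquad\text{for all }0\le n\le 2\pi Q/\omega.$$
This is a condition on the whole iterate, so all other coordinates and all random fluctuations must be small.

**Proposition 4.** *Let $Q\ge1$ and $0<\varepsilon\le1/120$.*

*(i) Every problem on which SGD runs $Q$ laps with precision $\varepsilon$ has $\kappa\ge2^{-14}Q^2/\varepsilon^4$.*

*(ii) For any $\gamma,L>0$ with $\gamma L\le1$, there is a problem with bounded additive noise and $\kappa\le CQ^2/\varepsilon^4$ on which SGD runs $Q$ laps with precision $\varepsilon$. Moreover $o=\theta^*$, $R=1$, $\omega\le\varepsilon$ and $\delta_\infty\le\varepsilon^2$.*

*Sketch of proof.* Details are in Appendix B. For (i), we couple three runs at different phases of the orbit. Convexity forces the triangle they form to sweep almost no signed area. Fluctuations of size $\varepsilon$ must therefore cancel the area swept by the rotation. This takes relative motion of total length $\Omega(Q/\varepsilon)$, while Lemma 3 allows only $O(\varepsilon\sqrt\kappa)$.

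For (ii), we prescribe the trajectories and fit a convex function to them. Each sample excites one auxiliary coordinate, which then decays and acts as a timer. During the decay, two companion coordinates trace a small loop in the direction opposite to the orbit. Together, these loops supply the missing area. ∎

Three comments are in order.

- The lower bound allows arbitrary state-dependent noise. The construction is a finite sum whose terms differ only by linear functions.
- Noise is essential. Self-contractedness rules out even one such lap for gradient descent, whatever $\kappa$.
- Net motion produced by small internal loops is the *geometric phase* mechanism of physics (Shapere & Wilczek, 1989). The work here lies in making it compatible with convexity at the optimal condition number.

## 4. Failure of the distance statistic for convex functions

### 4.1. Control of the number of oscillations

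A *sweep* is a pair of times $n<n'$ with $D_n\le D_\infty/100$ and $D_{n'}\ge D_\infty$. We count sweeps whose time intervals are disjoint. By (1), a quadratic problem with additive noise has at most one.

**Proposition 5.** *Every problem has at most $20\sqrt\kappa$ sweeps. For every $\kappa\ge C$, some problem with bounded additive noise has at least $c\sqrt\kappa$ sweeps.*

*Sketch of proof.* Each lap gives a sweep. For the upper bound, we couple the run with a stationary one. A return near $\theta_0$ erases the past, and we show that the run can then leave again only if its difference with the stationary run moves by $\sqrt{D_\infty}/10$. The total motion of this difference is at most $2\sqrt{\kappa D_\infty}$. See Appendix C. ∎

We note two consequences.

- The oscillations are in the expectation of the statistic. Unlike the noise in Pflug's statistic, they cannot be removed by averaging independent runs.
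- The proof also shows that the mean path $(\mathbb E\theta_n)_n$ has length at most $2\sqrt{\kappa D_\infty}$. Proposition 4 attains this up to a constant. For quadratics, the worst-case length is of order $\sqrt{\log\kappa}\,|\theta_0-\theta^*|$ (Gupta et al., 2021).

### 4.2. Limit curves and a misleading plateau

An oscillating statistic would at least warn the user that something is wrong. To obtain a failure with no such warning, we first determine which curves SGD can follow.

We view $\mathbb R^p$ as the first coordinates of $\mathbb R^d$. Call $x:[0,T]\to\mathbb R^p$ a *limit curve* if there are problems with $\gamma\to0$ and $\max_{\gamma n\le T}\|\theta_n-x(\gamma n)\|\to0$. The dimension, the noise and the constants $L,\mu$ may vary with $\gamma$. For $\lambda\ge0$, consider the condition
$$\langle\dot x(t)-\dot x(s),\,x(t)-x(s)\rangle\le-\lambda|x(t)-x(s)|^2\quad\text{for all }s,t.\tag{2}$$
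With $\lambda=0$ it says that the curve is *nonexpansive*: two time shifts of it never move apart.

**Proposition 6.**

*(i) A $C^2$ curve on $[0,T]$ is a limit curve if and only if it satisfies (2) with $\lambda=0$. Additive Gaussian noise suffices.*

*(ii) Let $x$ be $C^2$ on $[0,\infty)$, with $x,\dot x,\ddot x$ bounded, and let it satisfy (2) with $\lambda>0$. For all small $\gamma$ there is a problem with additive Gaussian noise such that*
$$|\theta^*|+\sup_{n\ge0}\|\theta_n-x(\gamma n)\|=O(\gamma^{1/8}).$$

*In both constructions, $\gamma L$ can be any fixed number in $(0,1]$.*

The proof is in Appendix D. Every smooth trajectory of $\dot x=-F(x)$ with $F$ monotone is thus a limit curve, whether or not $F$ is a gradient. A suitable choice of curve gives the following example.

**Corollary 7.** *Let $\varepsilon,T>0$. For all small $\gamma$ there is a problem with additive Gaussian noise such that*
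$$\mathbb E\,\Big|\,|\theta_n-\theta_0|^2-(1-e^{-\gamma n})^2\Big|\le\varepsilon\qquad\text{for all }n\ge0,$$
*while $|\delta_n-1|\le\varepsilon$ for all $n\le T/\gamma$, and $\delta_\infty\le\varepsilon$.*

Compare this with noiseless gradient descent on $\theta^2/2$ started at $1$. Up to $O(\varepsilon+\gamma)$, the two problems have the same initial error, the same stationary error and the same distance curve for all time. On the quadratic, the error is small after a few multiples of $1/\gamma$ steps. On our example, it has barely moved after $T/\gamma$ steps.

The inequality in (1) therefore cannot be saved by a universal constant factor or a universal multiplicative delay. Waiting to confirm the plateau does not help either, since the statistic really has reached its final value.

## Conclusion

We have measured how far the quadratic picture behind distance-based diagnostics extends to convex functions. Monotonicity is replaced by a tight bound of $\Theta(\sqrt\kappa)$ oscillations, and convergence of the statistic no longer implies convergence of the error. The reason is that nonexpansiveness is the only constraint on the smooth limit curves of convex SGD.

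Our examples are worst-case. They use high dimension and anisotropic noise of large total variance, and they concern one constant step-size phase. They do not contradict the good behavior observed on regression problems. The number of oscillations possible in fixed dimension remains open, as does the optimal condition number under Gaussian noise.

## Organization of the Appendix

1. Appendix A shows how to fit a convex problem to prescribed trajectories.
2. Appendix B proves Proposition 4.
3. Appendix C proves Proposition 5.
4. Appendix D proves Proposition 6 and Corollary 7.

## A. From prescribed trajectories to convex problems

The next lemma adapts the conjugation argument of Taylor et al. (2017) so that it tolerates a slack $\eta$. For two indices $s,s'$, we write $\Delta y=y_{s'}-y_s$, and similarly for other quantities.

**Lemma 8.** *Let $0<4m\le\ell\le1$ and $\eta\ge0$. Let $(y_s,G_s,V_s)_s$ be a bounded family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that, for all $s,s'$,*
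$$B(s,s'):=\Delta V-\langle G_s,\Delta y\rangle\ \ge\ m|\Delta y|^2+\tfrac2\ell|\Delta G|^2-\eta.\tag{3}$$
*Then there is an $\ell$-smooth, $m$-strongly convex function $\varphi$ with the following properties.*

*(a) Let $\theta_{n+1}=\theta_n-\varphi'(\theta_n)+\xi_{n+1}$. Let $s_n$ be random indices with $\theta_0=y_{s_0}$ and*
$$\|y_{s_j}-G_{s_j}+\xi_{j+1}-y_{s_{j+1}}\|\le\zeta\quad\text{for all }j<n.$$
*Then $\|\theta_n-y_{s_n}\|\le\sqrt{2\eta N_n}+\zeta N_n$, where $N_n=\min(n,2/m)$.*

*(b) If the family is invariant under $(y,G,V)\mapsto(-y,-G,V)$, the minimizer of $\varphi$ is $0$. If it contains $(0,0,0)$, the minimizer has squared norm at most $2\eta/m$.*

For i.i.d. centered square-integrable $\xi_i$, the recursion in (a) is SGD on the problem $f_i=(\varphi-\langle\xi_i,\cdot\rangle)/\gamma$.

*Proof.* Put $\tilde G_s=G_s-my_s$ and $\tilde V_s=V_s-\frac m2|y_s|^2$. We have $|\Delta\tilde G|^2\le2|\Delta G|^2+2m^2|\Delta y|^2$ and $2m^2/\ell\le m/2$. So (3) gives
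$$\Delta\tilde V-\langle\tilde G_s,\Delta y\rangle=B(s,s')-\tfrac m2|\Delta y|^2\ge|\Delta\tilde G|^2/\ell-\eta.\tag{4}$$
Define
$$h(g)=\sup_s\big\{\langle g,y_s\rangle-\tilde V_s+|g-\tilde G_s|^2/\ell\big\},\qquad\varphi=h^*+\tfrac m2|\cdot|^2.$$
The function $h$ is finite and $(2/\ell)$-strongly convex, so its conjugate $h^*$ is convex and $(\ell/2)$-smooth. Thus $\varphi$ has the stated regularity.

Since $h(g)\ge\langle g,y_s\rangle-\tilde V_s$, we have $h^*(y_s)\le\tilde V_s$. By (4), $h(\tilde G_s)\le\langle\tilde G_s,y_s\rangle-\tilde V_s+\eta$, so $h^*(\theta)\ge\tilde V_s+\langle\tilde G_s,\theta-y_s\rangle-\eta$. Consequently
$$\psi_s(\theta)=\varphi(\theta)-V_s-\langle G_s,\theta-y_s\rangle+\eta$$
satisfies $\psi_s\ge0$ and $\psi_s(y_s)\le\eta$.

**Part (a).** Smoothness and nonnegativity give $|\psi_s'|^2\le2\ell\psi_s$. Strong convexity gives $\langle\psi_s'(\theta),\theta-y_s\rangle\ge\psi_s(\theta)-\eta+\frac m2|\theta-y_s|^2$. As $\ell\le1$,
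$$|\theta-\varphi'(\theta)-(y_s-G_s)|^2=|\theta-y_s-\psi_s'(\theta)|^2\le(1-m)|\theta-y_s|^2+2\eta.$$
Hence $e_j=\|\theta_j-y_{s_j}\|$ satisfies $e_{j+1}\le\sqrt{(1-m)e_j^2+2\eta}+\zeta$. By induction $e_j\le p_j+q_j$, where $p_0=q_0=0$,
$$p_{j+1}=\sqrt{(1-m)p_j^2+2\eta},\qquad q_{j+1}=\sqrt{1-m}\,q_j+\zeta.$$
Finally $p_n^2\le2\eta N_n$ and $q_n\le\zeta N_n$.

**Part (b).** In the first case $\varphi$ is even. In the second, take $s$ to be the zero triple. Then $\psi_s=\varphi+\eta$, and $\frac m2|\theta^*|^2\le\psi_s(0)-\psi_s(\theta^*)\le\eta$. ∎

## B. Proof of Proposition 4

### B.1. Lower bound on the condition number

Rescale so that $R=1$, and identify the plane of the circle with $\mathbb C$. Let
$$k=\lceil1/\omega\rceil,\qquad\beta=k\omega\in[1,3/2],\qquad N=\lfloor2\pi Q/\omega\rfloor-2k.$$
Then $2Q\le2\pi Q-7/2\le N\omega\le2\pi Q$.

**Three coupled runs.** Extend the i.i.d. sequence $(f_i)$ to all integers. For $j=0,1,2$, let $X^j$ be the run started from $\theta_0$ at time $-jk$, so that $X^j_n$ has the law of $\theta_{n+jk}$. Set
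$$U=X^1-X^0,\qquad U'=X^2-X^0,\qquad U''=X^2-X^1.$$
For $0\le n\le N$, these are within $2\varepsilon$, in the norm $\|\cdot\|$, of the chords
$$u_n=e^{i\omega n}(e^{i\beta}-1),\qquad u_n'=e^{i\omega n}(e^{2i\beta}-1),\qquad u'_n-u_n.$$
Each chord has a constant length in $[0.95,2]$. So the norm of each difference stays in $[1/2,3]$, and its square drops by at most $16\varepsilon$ between times $0$ and $N$.

Let $d_n,d_n',d_n''$ be the quantities of Lemma 3 for the three differences. Each has expected sum at most $16\varepsilon$ over $0\le n<N$. Lemma 3 then gives $mN\le64\varepsilon$ and, with the Cauchy–Schwarz inequality,
$$\sum_{n<N}\|U'_{n+1}-U'_n\|\le\sqrt{16N\ell\varepsilon}\le32\varepsilon\sqrt\kappa.\tag{5}$$

**The runs sweep little area.** Define the antisymmetric bilinear form
$$\mathcal A(Y,Z)=\sum_{n=0}^{N-1}\mathbb E\big[\langle Y_{n+1},Z_n\rangle-\langle Z_{n+1},Y_n\rangle\big].$$
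Fix $n$ and let $g=\gamma f_{n+1}$. Sum the nonnegative quantities $g(z')-g(z)-\langle g'(z),z'-z\rangle$ over the edges $z\to z'$ of the cycle $X_n^0\to X_n^1\to X_n^2\to X_n^0$. Call the result $S_+$, and let $S_-$ be the sum for the reverse cycle. Function values cancel, and expanding gives
$$S_++S_-=d_n+d_n'+d_n'',\qquad S_+-S_-=\langle U_{n+1},U_n'\rangle-\langle U'_{n+1},U_n\rangle.$$
Therefore $|\mathcal A(U,U')|\le48\varepsilon$.

**The chords sweep a large area.** Direct computation gives
$$\mathcal A(u,u')=8N\sin\omega\,\sin^2(\beta/2)\sin\beta\ge N\omega\ge2Q.$$

**Comparison.** Regrouping terms,
$$\mathcal A(Y,Z)=\mathbb E\Big[\sum_{n=1}^{N-1}\langle Y_n,Z_{n-1}-Z_{n+1}\rangle+\langle Y_N,Z_{N-1}\rangle-\langle Y_0,Z_1\rangle\Big],$$
so
$$|\mathcal A(Y,Z)|\le2\max_n\|Y_n\|\Big(\sum_{n<N}\|Z_{n+1}-Z_n\|+\max_n\|Z_n\|\Big).$$
We apply this to $\mathcal A(U,U')-\mathcal A(u,u')=\mathcal A(U-u,U')-\mathcal A(U'-u',u)$. Using (5),
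$$2Q\le48\varepsilon+4\varepsilon(32\varepsilon\sqrt\kappa+3)+4\varepsilon(4\pi Q+2)\le128\varepsilon^2\sqrt\kappa+120\varepsilon Q.$$
Since $\varepsilon\le1/120$, we obtain $Q\le128\varepsilon^2\sqrt\kappa$. ∎

### B.2. Construction

Let $a\in(0,1]$ and let $M\ge8$ be an integer. Both are chosen at the end. Set
$$\alpha=\frac{2\pi}M,\qquad\nu=\frac1{2M},\qquad\rho=1-\nu,\qquad r=\frac{C_1a^2\nu^2}\ell,\qquad m=\frac r{52}.$$
We will ensure $\nu\le\ell/C_1$, so that $r\le a^2\nu$. The constants $C_0$ and $C_2$ below use only this last bound, and so do not depend on $C_1$.

**The small loop.** Let $P(t)=(1-e^{-it})^2$ on $[0,2\pi]$ and $P(t)=0$ for $t\ge2\pi$. On $[0,\infty)$ we have $|P'|\le4$, and $P'$ is $6$-Lipschitz. Put $A_j=aM^{-1/2}P(\alpha j)$ for $j\ge0$. Orthogonality of the discrete Fourier basis gives
$$\sum_j|A_j|^2=6a^2,\qquad S:=1+\sum_jA_{j+1}\bar A_j=1+a^2(4+2\cos\alpha)e^{-i\alpha}.$$
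Write $S=|S|e^{-i\omega}$ with $0<\omega<\alpha$. Since $1\le|S|\le1+6a^2$, taking imaginary parts gives $ca^2\nu\le\omega\le Ca^2\nu$. Let $\tau=(1-r)e^{i\omega}$. Then $|1-\tau|\le Ca^2\nu$, and
$$\Lambda:=1+6a^2-\tau S\quad\text{is real, with }\Lambda\ge r.$$

Let $A:[-1,1]\to\mathbb C$ be the even continuous function with $A(\rho^j)=A_j$ that is linear between these knots. It vanishes at $\pm1$. The function $\Gamma(v)=A(v)-\tau A(\rho v)$ is even and piecewise linear with the same knots. Both functions vanish on $[-\rho^M,\rho^M]$.

For $j<M$ the knot spacing is $\nu\rho^j\ge\nu/2$, and
$$|A_{j+1}-A_j|\le4a\alpha M^{-1/2},\qquad|\Gamma(\rho^{j+1})-\Gamma(\rho^j)|\le aM^{-1/2}(6\alpha^2+4\alpha|1-\tau|).$$
So, with $b=C_0a\sqrt\nu$ and $C_0$ large enough,
$$\operatorname{Lip}(A)\le b/2,\qquad\operatorname{Lip}(\Gamma)\le b\nu/2.\tag{6}$$

**The states.** Take integers $K>J>M$. Let $\mathcal U\subset\mathbb R^K$ consist of the vectors whose entries have absolute values $1,\rho,\dots,\rho^{J-1},0,\dots,0$ in some order. On $\mathcal U$ we have $|u|^2\le1/\nu$, hence $b|u|\le C_0a$.

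Applying $A$ and $\Gamma$ entrywise, define
$$\begin{aligned}
y(x,u)&=(x,\ xA(u),\ bu)\in\mathbb C\times\mathbb C^K\times\mathbb R^K,\\
G(x,u)&=y(x,u)-y(\tau x,\rho u)=((1-\tau)x,\ x\Gamma(u),\ b\nu u),\\
V(x,u)&=\tfrac12\Lambda|x|^2+\tfrac12b^2\nu|u|^2.
\end{aligned}$$
The indices of our family are the pairs $s=(x,u)$ with $|x|\le1$ and $u\in\mathcal U$.

**Verification of (3).** Because $\Lambda$ is real,
$$\langle G(x,u),y(x',u)\rangle=\Lambda\langle x,x'\rangle+b^2\nu|u|^2.$$
For $s'=(x',u')$, we split $\Delta y$ at the intermediate point $y(x',u)$ and obtain
$$B(s,s')=\tfrac12\Lambda|\Delta x|^2+\tfrac12b^2\nu|\Delta u|^2-\operatorname{Re}(x\bar x'\mathcal R),\qquad\mathcal R=\sum_{k=1}^K\Gamma(u_k)\,\overline{A(u_k')-A(u_k)}.$$

The remainder $\mathcal R$ appears to be of first order in $\Delta u$. The key point is that on $\mathcal U$ it is of second order. Indeed, $\Phi(v)=\int_0^v\Gamma(t)\overline{A'(t)}\,dt$ is even, since its integrand is odd. The vectors $u$ and $u'$ have the same absolute values up to order, so $\sum_k(\Phi(u_k')-\Phi(u_k))=0$. Subtracting this sum from $\mathcal R$ and using (6),
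$$|\mathcal R|=\Big|\sum_k\int_{u_k}^{u_k'}(\Gamma(u_k)-\Gamma(t))\overline{A'(t)}\,dt\Big|\le\tfrac18b^2\nu|\Delta u|^2.$$
Thus
$$B(s,s')\ge\tfrac r2|\Delta x|^2+\tfrac38b^2\nu|\Delta u|^2.\tag{7}$$

Next, we use (6) together with $|A(u)|^2=6a^2$ and $|\Gamma(u)|\le b\nu|u|/2\le C_0a\nu/2$. This gives
$$|\Delta y|^2\le13|\Delta x|^2+2b^2|\Delta u|^2,\qquad|\Delta G|^2\le C_2a^2\nu^2|\Delta x|^2+2b^2\nu^2|\Delta u|^2.$$
Choose $C_1=\max(8C_2,16)$. Then $m\le\nu/52\le\ell/4$, and
$$m|\Delta y|^2+\tfrac2\ell|\Delta G|^2\le\big(\tfrac r4+\tfrac r4\big)|\Delta x|^2+\big(\tfrac1{26}+\tfrac14\big)b^2\nu|\Delta u|^2.$$
By (7), condition (3) holds with $\eta=0$. The map $(x,u)\mapsto(-x,-u)$ negates $y$ and $G$ and preserves $V$. So Lemma 8(b) gives $\theta^*=0$.

**The noise.** Let $\xi_n=(0,0,b\sigma_ne_{k_n})$, where the signs $\sigma_n$ and the indices $k_n\in\{1,\dots,K\}$ are independent and uniform. Fix $u_0\in\mathcal U$, and obtain $u_{n+1}\in\mathcal U$ from $\rho u_n$ in two steps:

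1. Set the entry of modulus $\rho^J$ to zero.
2. Write $\sigma_{n+1}$ in position $k_{n+1}$ if $u_n$ is zero there. Otherwise write it in the first position where $u_n$ is zero.

The second alternative has probability $J/K$. Take $s_n=(\tau^n,u_n)$ and $\theta_0=y_{s_0}$. Since $A$ vanishes at $0$, $\pm\rho^J$ and $\pm1$, the two steps change only the last block of $y$. Lemma 8(a) therefore applies with
$$\zeta=b\big(\rho^J+\sqrt{2J/K}\big).$$
Choose $J$, and then $K$, so that $2\zeta/m\le a$. The last two blocks of $y_{s_n}$ have total norm at most $Ca$. So for some $C_3\ge1$,
$$\|\theta_n-(\tau^n,0,0)\|\le C_3a\qquad\text{for all }n.\tag{8}$$

**Choice of the parameters.** Take $a=\varepsilon/(2C_3)$ and $M=\lceil C_4Q/(\ell\varepsilon)\rceil$. For $n\le2\pi Q/\omega$,
$$|\tau^n-e^{i\omega n}|\le nr\le CQ\nu/\ell.$$
If $C_4$ is large enough, this is at most $\varepsilon/2$, and also $M\ge8$, $\nu\le\ell/C_1$ and $\omega\le\varepsilon$. By (8), SGD runs $Q$ laps with precision $\varepsilon$. Letting $n\to\infty$ in (8) gives $\delta_\infty\le\varepsilon^2$. Finally,
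$$\kappa=\frac\ell m=\frac{208\,\ell^2M^2}{C_1a^2}\le\frac{CQ^2}{\varepsilon^4}.\qquad∎$$

## C. Proof of Proposition 5

**Upper bound.** Let $(X_n)$ be a run that uses the same functions as $(\theta_n)$, started from an independent $X_0\sim\pi$. Put $U_n=\theta_n-X_n$ and $W=\sqrt{D_\infty}=\|U_0\|$.

Write $e_n=\|U_n\|$. Lemma 3 gives $e_n^2-e_{n+1}^2\ge me_n^2$. So when $e_n>0$,
$$\|U_{n+1}-U_n\|\le\sqrt{\ell(e_n^2-e_{n+1}^2)}\le\sqrt\kappa\,\frac{e_n^2-e_{n+1}^2}{e_n}\le2\sqrt\kappa\,(e_n-e_{n+1}).$$
When $e_n=0$ the left side is zero. Telescoping, as in the usual path-length argument for gradient descent (Gupta et al., 2021), we get
$$\sum_n\|U_{n+1}-U_n\|\le2\sqrt\kappa\,W.\tag{9}$$
As $\mathbb EX_n$ is constant, this also bounds the length of the mean path.

Now fix $n<n'$, and let $z=\|U_{n'}-U_n\|$. Let $\tilde\theta$ be the run started from $\theta_0$ at time $n$, and put $Z=\tilde\theta_{n'}-\theta_0$. Then $Z$ is independent of $X_n$, and $\|\theta_{n'}-\tilde\theta_{n'}\|\le\sqrt{D_n}$ by Lemma 3. We can write $X_{n'}-X_n=Z+\mathcal E$, with
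$$\mathcal E=(\theta_{n'}-\tilde\theta_{n'})-(\theta_n-\theta_0)-(U_{n'}-U_n),\qquad\|\mathcal E\|\le2\sqrt{D_n}+z.$$
Let $\bar X$ be the mean of $\pi$, so that $\|X_n-\bar X\|\le W$. Using stationarity and then independence,
$$\|X_{n'}-X_n\|^2=-2\mathbb E\langle X_n-\bar X,X_{n'}-X_n\rangle=-2\mathbb E\langle X_n-\bar X,\mathcal E\rangle\le2W(2\sqrt{D_n}+z).$$
Therefore
$$\sqrt{D_{n'}}\le\sqrt{D_n}+z+\sqrt{2W(2\sqrt{D_n}+z)}.$$
If $\sqrt{D_n}\le W/10$ and $z\le W/10$, the right side is at most $(0.2+\sqrt{0.6})W<W$. So every sweep has $z>W/10$. By (9), there are at most $20\sqrt\kappa$ disjoint sweeps.

**Lower bound.** Apply Proposition 4(ii) with $\varepsilon=1/120$ and $Q=\lfloor c\sqrt\kappa\rfloor$. Here $c$ is small enough for the resulting condition number to be at most $\kappa$. Then
$$|\sqrt{D_\infty}-1|\le2\varepsilon,\qquad\big|\sqrt{D_n}-|e^{i\omega n}-1|\big|\le2\varepsilon\quad\text{for }n\le2\pi Q/\omega.$$
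For $0\le j<Q$, take $n=\lceil2j\pi/\omega\rceil$ and $n'=\lceil(2j+1)\pi/\omega\rceil$. Since $\omega\le\varepsilon$, we have $\sqrt{D_n}\le3\varepsilon$ and $\sqrt{D_{n'}}\ge2-3\varepsilon$. These are $Q$ disjoint sweeps. ∎

## D. Analysis of the limit curves

### D.1. Proof of Proposition 6

**Necessity.** Let $x$ be a limit curve. Apply Lemma 3 to runs started from $\theta_0$ at times $-j$ and $-k$. As long as all arguments lie in $[0,T]$, we get, uniformly as $\gamma\to0$,
$$|x(\gamma(j+n))-x(\gamma(k+n))|\le|x(\gamma j)-x(\gamma k)|+o(1).$$
Hence $h\mapsto|x(t+h)-x(s+h)|^2$ is nonincreasing. Differentiating gives (2) with $\lambda=0$ for $s,t<T$, and continuity covers the endpoint.

**The states.** We prove sufficiency and (ii) together. Fix $\ell\in(0,1]$, write $F=-\dot x$, and let $\gamma$ be small. Constants in $O(\cdot)$ depend only on $\ell$, $\lambda$ and the curve. Set
$$\nu=\gamma^{1/2},\qquad b=\gamma^{1/8},\qquad a^2=30\gamma^{1/2}.$$
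Let $m=\lambda\gamma/2$ if $\lambda>0$, and $m=\gamma^{5/4}$ if $\lambda=0$.

For $u=(u^1,u^2,u^3)\in(\mathbb R^K)^3$, let $Hu=(u^1,2u^2,3u^3)$ and
$$w(t,u)=a\big[(u^1-u^2)\otimes x(t)-(u^2-u^3)\otimes F(t)\big].$$
Let $\Sigma_{jk}=1/(j+k-jk\nu)$ for $1\le j,k\le3$. This is the Gram matrix of the three sequences $(\sqrt\nu(1-j\nu)^n)_{n\ge0}$. Let $\mathcal U$ be the set of $u$ with $|\langle u^j,u^k\rangle-\Sigma_{jk}|\le\nu$ for all $j,k$. For $s=(t,u)$ with $u\in\mathcal U$, define
$$\begin{aligned}
y_s&=(x(t),\ w(t,u),\ bu),\\
G_s&=(\gamma F(t),\ \nu w(t,Hu),\ b\nu Hu),\\
V_s&=\tfrac\gamma2\langle F(t),x(t)\rangle+\tfrac12b^2\nu\langle Hu,u\rangle.
\end{aligned}$$

**Verification of (3).** On $\mathcal U$ we have $\langle u^j,u^k\rangle=1/(j+k)+O(\nu)$. Hence, up to errors $O(\nu)$,
$$\begin{aligned}
\langle u^1-2u^2,\,u^1-u^2\rangle&=0,&\langle u^1-2u^2,\,u^2-u^3\rangle&=-\tfrac1{60},\\
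\langle2u^2-3u^3,\,u^1-u^2\rangle&=\tfrac1{60},&\langle2u^2-3u^3,\,u^2-u^3\rangle&=0.
\end{aligned}$$
Since $a^2\nu=30\gamma$, it follows that
$$\nu\langle w(t,Hu),w(t',u)\rangle=\tfrac\gamma2\big(\langle x(t),F(t')\rangle-\langle F(t),x(t')\rangle\big)+O(\gamma^{3/2}).$$
Also $\nu\langle w(t,Hu),w(t',\Delta u)\rangle=O(\gamma|\Delta u|)$. Substituting both into the definition of $B$ gives
$$B(s,s')=\tfrac\gamma2\langle\Delta F,\Delta x\rangle+\tfrac12b^2\nu\langle H\Delta u,\Delta u\rangle+O(\gamma|\Delta u|+\gamma^{3/2}).$$
We bound the first term by (2) and minimize over $|\Delta u|$. Since $b^2\nu=\gamma^{3/4}$, this yields
$$B(s,s')\ge\tfrac12\lambda\gamma|\Delta x|^2-O(\gamma^{5/4}).$$
Moreover $|\Delta y|^2=|\Delta x|^2+O(\gamma^{1/4})$ and $|G_s|^2=O(\gamma^{5/4})$. So (3) holds with $\eta=O(\gamma^{5/4})$.

We can add the triple $(0,0,0)$ to the family. The two new values of $B$ are $V_s$ and $\langle G_s,y_s\rangle-V_s$. Both equal $\frac34\gamma^{3/4}+O(\gamma)$, while the right side of (3) is $O(\gamma)$. When $\lambda>0$, Lemma 8(b) then gives $|\theta^*|=O(\gamma^{1/8})$.

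**The noise.** Let $g_n\sim\mathcal N(0,I_K/K)$ be i.i.d., and choose $u_0$ with Gram matrix $\Sigma$. Set
$$\xi_n=\big(0,0,b\sqrt\nu\,(g_n,g_n,g_n)\big),\qquad u_{n+1}=u_n-\nu Hu_n+\sqrt\nu\,(g_{n+1},g_{n+1},g_{n+1}).$$
The formulas for $y$ and $G$ make sense for all $u$, and $w(t,(g,g,g))=0$. So for $t=\gamma n$,
$$y_{(t,u_n)}-G_{(t,u_n)}+\xi_{n+1}=\big(x(t)-\gamma F(t),\ w(t,u_{n+1}),\ bu_{n+1}\big).$$
In the norm $\|\cdot\|$, this differs from $y_{(t+\gamma,u_{n+1})}$ by $O(\gamma^2+a\gamma)=O(\gamma^{5/4})$.

It remains to keep the indices in $\mathcal U$. We have $u_n^j=(1-j\nu)^nu_0^j+Z_n^j$, where the $K$ coordinate triples of $Z_n$ are i.i.d. centered Gaussian with variances $O(1/K)$. Uniformly in $n$, therefore, $\langle u_n^j,u_n^k\rangle$ has mean $\Sigma_{jk}$ and variance $O(1/K)$, and $\mathbb E|u_n|^4=O(1)$.

Let $\tilde u_n=u_n$ if $u_n\in\mathcal U$, and $\tilde u_n=u_0$ otherwise. The Chebyshev and Cauchy–Schwarz inequalities give $\sup_n\|\tilde u_n-u_n\|\to0$ as $K\to\infty$. The maps $y$ and $G$ are $O(1)$-Lipschitz in $u$. So for large $K$, Lemma 8(a) applies to $s_n=(\gamma n,\tilde u_n)$ with $\zeta=O(\gamma^{5/4})$.

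In both (i) and (ii) we have $N_n=O(1/\gamma)$, and so $\|\theta_n-y_{s_n}\|=O(\gamma^{1/8})$. The last two blocks of $y_{s_n}$ also have norm $O(\gamma^{1/8})$. ∎

### D.2. Proof of Corollary 7

Let $k(t)=2e^{-|t|}-e^{-2|t|}$, so that $1-k(t)=(1-e^{-|t|})^2$. Its Fourier transform $\frac4{1+\omega^2}-\frac4{4+\omega^2}$ is positive, and $k(0)=1$. Hence $k$ is the characteristic function of a probability measure.

Fix a small $\epsilon>0$ and make the following choices in order.

1. Enlarge $T$ so that $k\le\epsilon$ on $[T,\infty)$.
2. Let $\phi_t=(\pi/2-\epsilon)e^{-\beta t}$, with $\beta>0$ so small that $\phi_T\ge\pi/2-2\epsilon$.
3. Choose $T'>T$ with $\phi_{T'}\le\epsilon$.
4. Approximate the probability measure weakly by one with finitely many atoms $\omega_j$ and weights $p_j$, so that $\tilde k(t)=\sum_jp_j\cos(\omega_jt)$ is within $\epsilon$ of $k$ on $[0,T']$.

Define $z(t)=(\sqrt{p_j}\,e^{i\omega_jt})_j$ and
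$$x(t)=\tfrac1{\sqrt2}\big(1-\cos\phi_t,\ z(t)\sin\phi_t\big).$$
This curve and its first two derivatives are bounded. We have $|x(t)|^2=1-\cos\phi_t$, which lies in $[1-2\epsilon,1]$ for $t\le T$ and tends to $0$. Furthermore,
$$|x(t)-x(s)|^2=\big[1-\cos(\phi_t-\phi_s)\big]+\sin\phi_t\sin\phi_s\,\big(1-\tilde k(t-s)\big).\tag{10}$$

**The curve contracts.** Shift $s$ and $t$ together, and write $v=|\phi_t-\phi_s|/2$. When they are nonzero, the two terms of (10) have logarithmic derivatives
$$-2\beta\,v\cot v\qquad\text{and}\qquad-\beta(\phi_t\cot\phi_t+\phi_s\cot\phi_s).$$
The function $v\cot v$ is positive and decreasing on $(0,\pi/2)$. So (2) holds with $\lambda=\beta\phi_0\cot\phi_0>0$.

**The distance has the required shape.** By (10),
$$|x(t)-x(0)|^2=1-\cos\phi_0\cos\phi_t-\sin\phi_0\sin\phi_t\,\tilde k(t).$$
Here $\cos\phi_0\le\epsilon$. The last product equals $k(t)+O(\epsilon)$ for every $t\ge0$:

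- On $[0,T]$, both sines are $1-O(\epsilon)$ and $|\tilde k-k|\le\epsilon$.
- On $[T,T']$, both $k$ and $\tilde k$ are $O(\epsilon)$.
- After $T'$, both $k$ and $\sin\phi_t$ are at most $\epsilon$.

Hence $|x(t)-x(0)|^2=(1-e^{-t})^2+O(\epsilon)$ uniformly in $t$, with a universal constant. Taking $\epsilon$ small compared with $\varepsilon$ and applying Proposition 6(ii) completes the proof. ∎
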